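# Stable Spectrum Access Requires Polynomially Many Rounds of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly $n$ users can reach the stable allocation of $n$ channels when all preferences come from one rate matrix. This allocation is favored in distributed spectrum access because it is expected to be reachable in very few steps. We prove that no protocol has this property on all rate matrices. For every $\varepsilon>0$ there is $c>0$ such that $n^c$ rounds do not suffice, even if $n^{3/2-\varepsilon}$ bits are broadcast per round. After that many rounds, only an expected $n^{-c}$ fraction of the users can name their stable channel. The bound holds when users know their rates exactly and all channels rank the users identically, although $O(n\log n)$ bits then suffice if rounds are unlimited. It also holds for passes of a streaming algorithm. Thus stable matching, greedy matching and serial dictatorship all require $n^{\Omega(1)}$ semi-streaming passes.

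## I. Introduction

We consider $n$ users who share $n$ orthogonal channels. Each user has her own expected rate on each channel. An allocation is stable if every channel that a user prefers to her own is held by someone with a higher rate on it.

Leshem, Zehavi and Yaffe [2] showed how to reach this allocation by opportunistic carrier sensing. Gafni and Cohen [1] made it the target of distributed learning over restless Markovian channels. They preferred it to the allocation of maximum total rate because it promises simple and fast distributed convergence. Their analysis charges $O(\log n)$ expected steps to each allocation phase, using a delay bound quoted from [2].

That particular procedure takes $n$ steps when all users rank the channels alike. Such matrices are easy for other protocols, however, so the basic question remains: *can some protocol reach the stable allocation in a polylogarithmic number of rounds on every rate matrix?* We show that the answer is no.

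### A. Main Results

*a) A general model for the allocation phase:* Every user knows her rates and hears every message. Messages may be arbitrary and randomized, and the users may pool their bandwidth. A lower bound in this model covers carrier sensing with quantized back-off, signaling by collisions, and distributed auctions.

*b) Construction of hard rate matrices:* A greedy allocation cannot duplicate information, since freeing one channel changes each later set of free channels by at most one element. This obstructs the usual reductions from pointer chasing. We alternate two operations instead. The first lets one group of users run any of $q$ computations, chosen by an offset in the occupied spectrum. The second combines many outcomes by a close vote. Together they increase the information needed by a fast protocol much more than they increase the number of channels.

*c) Performance analysis:* We prove that bandwidth $n^{3/2-\varepsilon}$ forces $n^{\Omega(1)}$ rounds, and that the same amount of memory forces $n^{\Omega(1)}$ streaming passes. The proof measures the information revealed in successive rounds by an $\ell_\alpha$ quasi-norm with small $\alpha$. This measure can be tracked through $\Theta(\log n)$ levels of recursion.

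### B. Related Work

The closest earlier study is by Amira, Giladi and Lotker [3]. They consider preferences given by common weights, and report a tight bound of $n-1$ steps for a billboard on which each participant posts one message per step. That count is tied to the message format: at the bandwidths allowed here, the whole matrix can be announced in far fewer than $n$ rounds. The bound of Kipnis and Patt-Shamir [4] concerns communication along the links of a graph. The quadratic communication bound of [5] needs the two sides to hold separate preferences. Our instances need only $O(n\log n)$ bits in total, so their difficulty lies in interaction, the resource studied for markets in [6].

In graph streaming, polynomial pass bounds for problems with near-linear communication complexity are known for the lexicographically first maximal independent set [7] and for cores and degeneracy [8]. Those reductions let one vertex affect many others. For reachability and maximum matching, the published bound is $\Omega(\log n/\log\log n)$ passes [9]; see [10] for a recent account. We know of no earlier superlogarithmic pass bound for greedy matching or serial dictatorship.

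Several of our tools are borrowed. The link between greedy matching and comparator circuits is from [11], [12]. Conditional information cost and the Hellinger method are from [13]. Our vote is a version of the gap-Hamming problem [14], and we use an inequality of Hadar, Liu, Polyanskiy and Shayevitz [15], which builds on [16]. The observation that an unknown pointer dilutes a message underlies pointer-chasing bounds [17].

## II. System Model and Problem Formulation

The rate matrix $U=(\mu_{i,k})$ is $n\times n$ and has distinct entries. In [1], $\mu_{i,k}$ is the unknown stationary mean of a Markov chain. We give row $i$ to user $i$ in advance, which can only help her. We consider two kinds of procedure, both with free shared randomness.

- A *broadcast protocol* has $T$ rounds. In each round users $1,\dots,n$ speak in order, and everyone hears them. It has bandwidth $B$ if, given the coins and the earlier rounds, the content of a round takes at most $2^B$ values. Simultaneous speaking is a special case.
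- A *streaming algorithm* reads rows $1,\dots,n$ in order $T$ times, keeping $B$ bits of memory between rows.

At the end, user $i$ names a channel $\widehat S(i)$, using her row and either the full transcript or the final memory.

### A. Notations

Information is measured in bits. For a binary vector $x$, let $x^i$ be $x$ with bit $i$ flipped. For laws $Q,Q'$ on a finite set, the Hellinger distance $h$ is given by
$$h^2(Q,Q')=\tfrac12\sum_\pi\Big(\sqrt{Q(\pi)}-\sqrt{Q'(\pi)}\Big)^2 .$$
For $0<\alpha\le1$ and a nonnegative vector $\kappa$, put $\|\kappa\|_\alpha=(\sum_r\kappa_r^\alpha)^{1/\alpha}$. This function is monotone, homogeneous and concave, hence superadditive. It is at least $\sum_r\kappa_r$.

### B. A Stable Channel Allocation

**Definition 1 ([2]).** A matching $S$ is *stable* if $\mu_{i,k}>\mu_{i,S(i)}$ implies that $k=S(i')$ for a user $i'$ with $\mu_{i',k}>\mu_{i,k}$.

The largest entry of $U$ must belong to $S$. Deleting its row and column and repeating shows that $S$ is unique and equals the greedy matching.

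We use matrices of a special form. Give the users distinct public priorities $o_i\in\{1,\dots,n\}$, and let each user rank the channels. Set
$$\mu_{i,k}=n(n-o_i)+n+1-\operatorname{rank}_i(k). \tag{1}$$
Then $S$ is the outcome of *serial dictatorship*: in order of priority, each user takes her best free channel. The priority order need not be the speaking order.

### C. The Objective

The *success fraction* of a procedure, under a distribution of matrices, is
$$\frac1n\,\mathbb E\,\big|\{i:\widehat S(i)=S(i)\}\big| .$$
It is at least the probability of finding $S$ exactly. We seek a distribution on which every procedure with few rounds has a vanishing success fraction.

## III. The Recursive Select-and-Vote Construction

We define a hard Boolean problem and then evaluate it by serial dictatorship. The constants $q=2^m$ and $N$ are fixed in Section III-E, and $\delta=q/N$.

### A. The structure of the sources

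A *source* $F$ has an ordered list of parties and finitely many input bits, each owned by one party. It also has two distributions $\nu_0,\nu_1$ on finitely many *labels*. A label is a law of the input under which different parties' inputs are independent. An input of *value* $b$ is generated by drawing a label from $\nu_b$ and then drawing from that label. Inputs that can arise in this way are *promised*. No input has both values.

**AND.** Two parties hold bits $x$ and $y$. Under $\nu_1$, both bits are $1$. Under $\nu_0$, the label is equally likely to be "$x$ is fair and $y=0$" or "$x=0$ and $y$ is fair".

**Selection.** In $\mathrm{SEL}(F',F)$, a *table team* holds $q$ copies of $F$, with values $w_0,\dots,w_{q-1}$. Each party of this team plays the same role in all copies. A separate *address team* likewise holds $m$ copies of $F'$. Their values are the binary digits of $a\in\{0,\dots,q-1\}$. The table team precedes the address team in the order of parties.

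The value of the source is $w_a$. To generate value $b$, draw $(a,w)$ uniformly subject to $w_a=b$, and draw the labels of the copies independently with these values.

**Vote.** In $\mathrm{VOTE}(F)$, two separate teams each hold $N$ copies of $F$, with value vectors $u$ and $v$. Put
$$Y_t=\sum_{i\le t}\big(2(u_i\oplus v_i)-1\big),\qquad G_b=\Big\{\max_t|Y_t|\le2q,\ \ (2b-1)Y_N\ge q/2\Big\}.$$
Under the law $\rho_b$, the pairs $(u_i,v_i)$ are independent, have fair marginals, and differ with probability $(1+(2b-1)\delta)/2$. To generate value $b$, draw $(u,v)$ from $\rho_b$ conditioned on $G_b$, and draw the labels of the copies independently with these values.

In both operations the new label is the tuple of the copies' labels. Finally, define
$$F_{-2}=F_{-1}=F_0=\mathrm{AND},\qquad F_{j+1}=\mathrm{VOTE}\big(\mathrm{SEL}(F_{j-2},F_j)\big)\quad(j\ge0). \tag{2}$$
By induction, $F_j$ has at most $2\cdot4^j$ parties for $j\ge0$.

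### B. The structure of the allocation networks

A channel *holds* $1$ if it is taken and $0$ if it is free. A *network* of depth $\ell$ has disjoint channel sets $V_0,\dots,V_\ell$ and $\ell$ consecutive layers of users. Its width is $\max_e|V_e|$. Each user in layer $e$ has a list of channels in $V_{e-1}\cup V_e$ and takes the first free one. The users and their order are fixed. Each user is owned by one party, and her list depends only on that party's bits.

A run is *clean* if every user finds a free channel on her list and $V_{e-1}$ is full after layer $e$, for every $e$. The pattern on $V_e$ at that moment is the *state*. A network *computes $F$ with $s$ copies* if $V_0=\emptyset$ and every promised input of value $b$ gives a clean run whose final state is $s$ pairs $(b,1-b)$, in fixed positions.

One layer can perform the following operations on disjoint sets of channels.

- *Write.* Users with one-entry lists write constants, or a pair $(z,1-z)$ for an input bit $z$.
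- *Sort.* To sort $g$ channels, let $g$ users each list the $g$ old channels followed by $g$ new ones. If $d$ old channels were taken, the old set is filled and exactly the first $d$ new channels are taken. The case $g=1$ copies a channel.
- *Erase.* If a set has the same number of zeros on every promised input, let that many users list the set.

Networks can run side by side, in which case widths add. They can also run in sequence while earlier outputs are copied forward.

For example, to compute AND, write $(x,\bar x)$ and $(y,\bar y)$. Sort $\{x,y\}$ and $\{\bar x,\bar y\}$. Keep $x\wedge y$ and $\bar x\vee\bar y$, and erase the other two bits, which are complementary. Two such networks give two copies with width $8$ and depth $3$.

### C. The structure of the selection stage

Suppose a user lists channel 3 or 4 according to a bit $z_0$, followed by channel 7 or 8 according to a bit $z_1$. If all channels are free, she writes $z_0$. If channels 1 to 4 are taken, she writes $z_1$. The next lemma applies this device to a whole network.

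**Lemma 1.** Suppose $F$ is computed with $s$ copies, width at most $4s$ and depth $\ell$. Suppose $F'$ is computed with $s'$ copies, width at most $4s'$ and depth $\ell'$, where $s'$ divides $s$. Then $\mathrm{SEL}(F',F)$ is computed with $s$ copies, width at most $32(q-1)s$ and depth at most $\ell'+\ell/(2q)+4$.

*Proof.* Put $W=4s$. By writing and erasing zeros, pad the network for $F$ so that every $V_e$, including $V_0$, has exactly $W$ channels. By copying, pad its depth to $\bar\ell=2q\lceil\ell/(2q)\rceil$.

*Creating the offset.* For $0\le t<m$, compute address digit $t$ with $2^{t+1}W$ copies, all side by side. This takes width at most $8(q-1)W=32(q-1)s$. For each position $x\in\{1,\dots,W\}$ we obtain two sets $A_x,\bar A_x$ of $2(q-1)$ channels. They hold $2a$ and $2(q-1)-2a$ ones, respectively.

Take new blocks $J_0,\dots,J_{\bar\ell+2q-1}$ of $W$ channels each. Sort $A_x$ into position $x$ of $J_0,\dots,J_{2q-3}$. Now the blocks before $J_{2a}$ are full and all other blocks are free.

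*Running the table.* Consider a user of layer $e$ of the network for $F$. Let $L_c$ be her list on the input of table entry $c$, with $V_{e-1},V_e$ replaced by $J_{e-1+2c},J_{e+2c}$. Give her the concatenated list $L_0L_1\cdots L_{q-1}$. It depends only on her owner's bits.

We claim that after layer $e$:

- the blocks before $J_{e+2a}$ are full;
- $J_{e+2a}$ holds the state of the original network on entry $a$;
- all later blocks are free.

This holds for $e=0$. In layer $e$, a list $L_c$ with $c<a$ uses blocks of index at most $e+2a-2$, which are already full. Each user therefore reaches $L_a$ and makes the same choice as in the clean run on entry $a$. This proves the claim.

Now regroup. Let the $g$th channel set be $J_{2qg}\cup\dots\cup J_{2qg+2q-1}$, and merge layers $2qg+1,\dots,2qg+2q$ into one layer. The merged layer uses only sets $g$ and $g+1$. By the claim, it leaves set $g$ full. We thus have $\bar\ell/(2q)$ clean layers. Copy the sets $\bar A_x$ through them. The width here is at most $4qW\le32(q-1)s$.

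*Removing the offset.* Let $\sigma$ be the final state on entry $a$. Position $x$ of the last $2q$ blocks holds $2a+\sigma_x$ ones in total. Sort these channels together with $\bar A_x$. There are $2(q-1)+\sigma_x$ ones, so sorted channel $2q-1$ holds $\sigma_x$ and all others are constant. Keep the $s$ output pairs and erase the rest. The total depth is $\ell'+\bar\ell/(2q)+3$. ∎

### D. The structure of the voting stage

Selection increases the width without increasing the number of copies. The vote restores their ratio.

**Lemma 2.** Suppose $F$ is computed with an even number $s$ of copies, width at most $32(q-1)s$ and depth $\ell$. Then $\mathrm{VOTE}(F)$ is computed with $18qs$ copies, width at most $72qs$ and depth at most $72N(\ell+3)$.

*Proof.* We keep two sorted registers of $2qs$ channels each. After step $t$ they hold $(2q+Y_t)s/2$ and $(2q-Y_t)s/2$ ones. One layer initializes them.

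In step $t$, compute $u_t$ and then $v_t$, each with $s$ copies. For each copy, sort $\{u_t,\bar v_t\}$ and $\{\bar u_t,v_t\}$. Sorting the two minima then gives $(u_t\oplus v_t,\,0)$, and sorting the two maxima gives $(1,\,1-(u_t\oplus v_t))$.

In the next layer, erase the constants. Sort the $s$ copies of $u_t\oplus v_t$ with the first register, and their complements with the second. The results hold $(2q\pm Y_t)s/2+s/2$ ones. Since $|Y_t|\le2q$, each begins with $s/2$ ones and ends with $s/2$ zeros. Erasing these ends restores the invariant. The step has depth $2\ell+4$.

If the value is $b$, then $(2b-1)Y_N\ge q/2$. After step $N$, the middle $qs/2$ channels of the first register therefore hold $b$, and those of the second hold $1-b$. The other register channels hold exactly $3qs/2$ ones in total, so one more layer erases them.

This gives $qs/2$ copies with width at most $32(q-1)s+2s+4qs\le36qs$ and depth $N(2\ell+4)+2$. Run it 36 times in sequence. Carrying the outputs adds at most $36qs$ to the width. ∎

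### E. Parameter setting

Fix $0<\varepsilon\le1/2$. With the absolute constants $C_1,C_2$ of the Appendix, put
$$N=q\lfloor q^{1-\varepsilon}\rfloor,\qquad\lambda=\frac{108N}{q},\qquad\gamma=\frac{5C_2\delta^2}{q},\qquad\zeta=2Ne^{-q^2/(32N)} .$$
Choose $q=2^m\ge8$ so large that
$$\delta\le\tfrac12,\qquad\lambda^2\ge14q,\qquad240C_1N\zeta\le\delta^2,\qquad4\gamma\le(7776N)^{-(3-\varepsilon)/2}. \tag{3}$$
The third condition holds eventually because $q^2/N\ge q^\varepsilon$. The fourth does because $\gamma=5C_2q/N^2$ and $q\le(2N)^{1/2+\varepsilon/3}$.

Next, with $\theta=1-1/m$, choose $\alpha\in(0,1]$ so small that
$$\big(1-\theta+\theta(2/q)^\alpha\big)^{1/\alpha}+12\gamma^{-2}\theta^{1/\alpha}\le5/q. \tag{4}$$
This is possible because the left side tends to $(2/q)^\theta<4/q$ as $\alpha\to0$. All these constants depend only on $\varepsilon$.

**Lemma 3.** For $j\ge0$, some network with at most $8\lambda^3(1944N)^j$ channels computes $F_j$.

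*Proof.* Put $s_j=2(18q)^{\max(j,0)}$ and $\ell_j=\lambda^{j+3}$. We show that $F_j$ is computed with $s_j$ copies, width at most $4s_j$ and depth at most $\ell_j$. The AND network handles $j\le0$. For $F_{j+1}$, Lemmas 1 and 2 give the required copies and width. The depth is at most
$$\frac{36N}{q}\big(2q\ell_{j-2}+\ell_j+14q\big)\le\frac{108N}{q}\,\ell_j=\ell_{j+1}.$$
The number of channels is at most $4s_j\ell_j$. ∎

## IV. Round Complexity Analysis

Each level of (2) multiplies the number of channels by $O(N)$. The Appendix shows that it multiplies the information needed by a fast protocol by $1/\gamma$, which is nearly $N^{3/2}$. This gap gives the main result.

**Theorem 1.** For every $\varepsilon>0$ there is $c>0$ with the following property. For all sufficiently large $n$, there is a distribution of matrices of the form (1), with fixed priorities, on which every randomized broadcast protocol and every randomized streaming algorithm with
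$$B\le n^{3/2-\varepsilon}\qquad\text{and}\qquad T\le n^c$$
has success fraction at most $n^{-c}$.

The proof appears in the Appendix. On these matrices the stable matching, the greedy matching and serial dictatorship coincide, so the theorem applies to all three. It also applies to edge streams, of which row streams are a special case.

**Corollary 1.** Consider any distributed learning algorithm in the model of [1]. Suppose each user's observable action in a slot, including her channel, back-off value and signals, is described by at most $n^{1/2-\varepsilon}$ bits. For large $n$, some instance forces an expected $n^{1+c}/2$ or more user-slots away from the stable channels.

*Proof.* Use constant-rate channels drawn as in Theorem 1. Broadcasting all actions simulates a slot in one round. The choices in slot $t$ are thus the output of a $(t-1)$-round protocol. Sum the bound of Theorem 1 over $t\le n^c$, and choose an instance that attains at least the average. ∎

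In particular, no implementation of the allocation phase of [1] within this bandwidth has logarithmic expected length on all matrices. This concerns the dependence on the number of users. It does not conflict with regret that is logarithmic in time.

For comparison, a standard kernel argument for matchings bounds the streaming exponent from above.

**Proposition 1.** For $1\le g\le n$, a deterministic streaming algorithm finds $S$ for every $U$ with $O(\log n)$-bit entries, using $\lceil n/g\rceil$ passes and $O((n+g^2)\log n)$ bits.

*Proof.* In each pass, ignore matched rows and columns and insert the other entries into a set $\mathcal H$. After each insertion, delete the smallest entry of any row or column that has $g+1$ entries in $\mathcal H$. Then, if $|\mathcal H|>2g^2$, delete the smallest entry of $\mathcal H$.

Let $e$ be one of the next $g$ greedy choices. Every larger entry lies in one of at most $g-1$ rows and $g-1$ columns chosen before $e$. Hence $e$ has at most $g-1$ larger entries in its row, at most $g-1$ in its column, and at most $2g(g-1)$ in $\mathcal H$ when the size is tested. It is never deleted, so the greedy rule on $\mathcal H$ makes the correct next $g$ choices. ∎

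## V. Conclusion

Reaching the stable channel allocation takes polynomially many rounds in the worst case, even with perfect channel knowledge and a common broadcast medium. With $n\operatorname{polylog}n$ memory, the number of streaming passes lies between $n^c$ and $O(\sqrt n)$. Our exponent $c$ is small, and the true exponent remains open. The result concerns the exact stable allocation. It does not bound the loss in total rate, and it is consistent with fast algorithms that allow a few blocking pairs [18].

## VI. Appendix

This appendix proves Theorem 1.

A *protocol for a source* has finitely many rounds and finite message alphabets. In each round the parties speak in their order. Each message depends on the speaker's input, private coins and all earlier messages. Extra parties without input may be inserted anywhere in the order. Protocols are defined on all inputs, promised or not.

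Draw a fair value $b$, a label $D\sim\nu_b$ and an input $Z$ from $D$. Let $\Pi_r$ be the content of round $r$, and let $Q_b$ be the law of the transcript $\Pi$ given $b$. The *cost vector* $\kappa$ is defined by
$$\kappa_r=I(Z;\Pi_r\mid\Pi_{<r},D).$$

**Definition 2.** A source is *$\eta$-hard* if every protocol for it satisfies $h^2(Q_0,Q_1)\le\eta\|\kappa\|_\alpha$.

We use the following known facts.

**(F1)** The distance $h$ is a metric, and $h^2$ is jointly convex and at most the Kullback–Leibler divergence. Total variation distance is at most $\sqrt2\,h$. If a fair bit selects one of the laws $Q,Q'$, its mutual information with the outcome is at least $h^2(Q,Q')$. See [13].

**(F2)** [13] The transcript laws $Q_{xy}$ of a two-party private-coin protocol satisfy
$$h(Q_{xy},Q_{x'y'})=h(Q_{xy'},Q_{x'y}),\qquad h^2(Q_{xy},Q_{x'y})\le2h^2(Q_{xy},Q_{x'y'}).$$

**(F3)** [15, inequality (10) of the arXiv version] Run such a protocol on $(u,v)\sim\rho$, where $\rho\in\{\rho_0,\rho_1\}$. Let $Q_\rho$ be its transcript law, and let $Q_{\rm unif}$ be the law for independent uniform inputs. Then
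$$D_{\rm KL}(Q_\rho\|Q_{\rm unif})\le\delta^2I_\rho(u,v;\Pi).$$

**(F4)** For $\delta\le1/2$, the law $\rho$ is a product of laws on $\{0,1\}^2$ whose atoms are at least $1/8$. The Poincaré and logarithmic Sobolev inequalities tensorize [19]. Hence there is an absolute constant $C_1$ such that every real function $f$ satisfies
$$\max\{\operatorname{Var}_\rho f,\ 2\operatorname{Ent}_\rho(f^2)\}\le C_1\,\mathbb E_\rho\sum_{i=1}^{2N}\big(f(x)-f(x^i)\big)^2 .$$
Here $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. On a uniform cube, the variance inequality holds with constant $1/4$.

Put $C_2=32(1+\sqrt{C_1})^2$.

**The base source and independent copies:**

The next two lemmas follow the method of [13].

**Lemma 4.** AND is $32$-hard.

*Proof.* Merge any extra parties with the first party. Put $h_1=h(Q_{00},Q_{10})$ and $h_2=h(Q_{00},Q_{01})$. By (F1), $\sum_r\kappa_r=I(Z;\Pi\mid D)\ge(h_1^2+h_2^2)/4$. By (F2), $h(Q_{00},Q_{11})=h(Q_{01},Q_{10})\le h_1+h_2$. So the law for each input of value $0$ is within $2(h_1+h_2)$ of $Q_{11}$. Convexity gives $h^2(Q_0,Q_1)\le8(h_1^2+h_2^2)\le32\|\kappa\|_\alpha$. ∎

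Now let the input consist of several copies of sources, with inputs $Z_i$ and label tuple $D$. Copies may share parties. For a value vector $w$, draw the copies independently with these values. Let $Q(w)$ be the transcript law, and define vectors $\kappa^{(i)}(w)$ by
$$\kappa^{(i)}_r(w)=I(Z_i;\Pi_r\mid\Pi_{<r},Z_{<i},D).$$
Information conditioned on $D$ is linear in the law of $D$. By the chain rule, when $w$ is random the total cost vector is
$$\kappa=\mathbb E_w\sum_i\kappa^{(i)}(w). \tag{5}$$

**Lemma 5.** (a) If copy $i$ is $\eta$-hard, then
$$h^2\big(Q(w),Q(w^i)\big)\le\eta\,\Big\|\tfrac12\big(\kappa^{(i)}(w)+\kappa^{(i)}(w^i)\big)\Big\|_\alpha .$$
(b) Let $w$ be uniform, and let $a$ be the value vector of a set of $\eta$-hard copies. Let $Q^a$ be the transcript law given $a$, and let $\bar Q$ be its mean. Then $\mathbb E_a\,h^2(Q^a,\bar Q)\le\frac\eta2\|\kappa\|_\alpha$.

*Proof.* (a) Fix $Z_{<i}$ and all labels except the $i$th. The parties can sample $Z_{>i}$ privately, because labels are product laws. This gives a protocol for copy $i$. Averaged over the fixed data, its cost vector is the one inside the norm. Apply Definition 2 and average, using convexity of $h^2$ and concavity of $\|\cdot\|_\alpha$.

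(b) Let $a'$ be an independent copy of $a$. Convexity and the Poincaré inequality on the uniform cube give
$$\mathbb E\,h^2(Q^a,\bar Q)\le\mathbb E\,h^2(Q^a,Q^{a'})\le\tfrac12\sum_i\mathbb E\,h^2(Q^a,Q^{a^i})\le\tfrac12\sum_i\mathbb E\,h^2\big(Q(w),Q(w^i)\big).$$
The sums run over the chosen copies. Now use (a), superadditivity and (5). ∎

**Information in the selection stage:**

We split the rounds at a time when most of $\sum_r\kappa_r^\alpha$ has been spent. Because $\alpha$ is small, the rounds up to that time still reveal almost nothing about the address. Their information is therefore spread over all $q$ table entries.

**Lemma 6.** If $F$ is $\eta$-hard and $F'$ is $\gamma^{-2}\eta$-hard, then $\mathrm{SEL}(F',F)$ is $(5\eta/q)$-hard.

*Proof.* Fix a protocol with $T$ rounds. With a fair value $b$, the pair $(a,w)$ is uniform. Let $\tau\in\{0,\dots,T\}$ be the largest integer with
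$$\sum_{r\le\tau}\kappa_r^\alpha\le\theta\sum_r\kappa_r^\alpha .$$
For each address $c$, let $\mathcal A_c$ be the set of transcripts for which $\Pr(a=c\mid\Pi_{\le r})>2/q$ at some $r\le\tau$.

*Step 1: the address is rarely exposed.* Let $Q^c$ and $\bar Q$ be the laws of $\Pi_{\le\tau}$ with and without conditioning on $a=c$. Splitting $\mathcal A_c$ by the first crossing gives $Q^c(\mathcal A_c)\ge2\bar Q(\mathcal A_c)$. Hence
$$h^2(Q^c,\bar Q)\ge\tfrac12\big(1-2^{-1/2}\big)^2Q^c(\mathcal A_c)\ge Q^c(\mathcal A_c)/24 .$$
Apply Lemma 5(b) to the first $\tau$ rounds. This yields
$$\Pr(\Pi\in\mathcal A_a)\le12\gamma^{-2}\eta\,\theta^{1/\alpha}\|\kappa\|_\alpha. \tag{6}$$

*Step 2: a protocol for one entry.* Write $(D,Z)$ for the table team's labels and inputs, and $X'=(a,D',Z')$ for the address team's data. Fix $X'$, with $a=c$. Also fix $Z_{<c}$ and all table labels except the $c$th. The data so fixed are independent of $b$.

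The parties sample $Z_{>c}$ privately and run the protocol. They fall silent after the first round at which $\mathcal A_c$ occurs. This is a protocol for entry $c$. Let $\bar\kappa$ be its cost vector, averaged over the fixed data.

Stopping does not change the probabilities of transcripts outside $\mathcal A_c$. A set $\mathcal A$ contributes at most $(Q(\mathcal A)+Q'(\mathcal A))/2$ to $h^2(Q,Q')$. The hardness of $F$, followed by averaging, therefore gives
$$h^2(Q_0,Q_1)\le\eta\|\bar\kappa\|_\alpha+\Pr(\Pi\in\mathcal A_a). \tag{7}$$

*Step 3: the cost of that protocol.* Let $E_r$ be the part of round $r$ up to and including the last table party's message. The two teams' data are independent, and the probability of any transcript prefix factors between the teams. Since the table team speaks first, it follows that:

- given $\Pi_{<r}$, the triple $(D,Z,E_r)$ is independent of $X'$;
- given $(\Pi_{<r},E_r)$, the pair $(D,Z)$ is independent of $X'$ and the rest of round $r$, taken jointly.

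Consequently, for every value $x'$ of $X'$,
$$I(Z_c;\Pi_r\mid\Pi_{<r}=\pi,X'=x',Z_{<c},D)=I(Z_c;E_r\mid\Pi_{<r}=\pi,Z_{<c},D)=:\iota_c(\pi).$$
The chain rule and the first independence also give
$$\mathbb E\sum_c\iota_c(\Pi_{<r})=I(Z;E_r\mid\Pi_{<r},D,D')\le\kappa_r .$$
By the definition of the stopped protocol,
$$\bar\kappa_r=\mathbb E_{\pi\sim\Pi_{<r}}\sum_c\Pr(a=c\mid\pi)\,\mathbf 1\{\pi\text{ is not stopped for }c\}\,\iota_c(\pi).$$
Thus $\bar\kappa_r\le\kappa_r$ for all $r$. For $r\le\tau+1$, a prefix that is not stopped has posterior at most $2/q$, so $\bar\kappa_r\le(2/q)\kappa_r$. These rounds carry at least a $\theta$ fraction of $\sum_r\kappa_r^\alpha$. Therefore
$$\|\bar\kappa\|_\alpha\le\big(1-\theta+\theta(2/q)^\alpha\big)^{1/\alpha}\|\kappa\|_\alpha .$$
Combine this with (6), (7) and (4). ∎

**Information in the voting stage:**

Fact (F3) concerns the product law $\rho_b$, whereas our cost is measured after conditioning on $G_b$. An additive error from this conditioning would spoil the recursion. We use (F2) to make the error multiplicative.

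**Lemma 7.** If $F$ is $\eta$-hard, then $\mathrm{VOTE}(F)$ is $C_2\delta^2\eta$-hard.

*Proof.* Regard each team as one party that receives $u$ or $v$ and privately generates its copies. Merge extra parties with the first team. This is a two-party protocol, with a transcript law $Q(x)$ for every $x=(u,v)$.

Fix $b$, and write $\rho=\rho_b$ and $G=G_b$. Put $\varphi(x)=\sqrt{Q(x)/2}$, so that $h(Q(x),Q(x'))$ is the Euclidean distance $|\varphi(x)-\varphi(x')|$. Define
$$\bar\varphi=\mathbb E_\rho\varphi,\qquad\mathcal V=\mathbb E_\rho|\varphi-\bar\varphi|^2,\qquad\mathcal E=\mathbb E_\rho\sum_{i=1}^{2N}|\varphi(x)-\varphi(x^i)|^2 .$$
Summing (F4) over transcripts gives
$$\mathcal V\le C_1\mathcal E,\qquad I_\rho(x;\Pi)\le C_1\mathcal E. \tag{8}$$

*Step 1: changing the coupling.* Let $\omega$ be any law of $(u,v)$ under which $u$ and $v$ are each uniform. We claim that
$$\mathbb E_\omega|\varphi-\bar\varphi|^2\le15\,\mathcal V. \tag{9}$$
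Draw $(u,v)\sim\omega$, then $v'\sim\rho(\cdot\mid u)$ and $u'\sim\rho(\cdot\mid v)$. Both $(u,v')$ and $(u',v)$ have law $\rho$. By (F2),
$$|\varphi(u,v)-\bar\varphi|\le\sqrt2\,|\varphi(u',v)-\varphi(u,v')|+|\varphi(u',v)-\bar\varphi| .$$
The right side has $L^2$ norm at most $(2\sqrt2+1)\sqrt{\mathcal V}$, which proves (9).

Hence two inputs, each with uniform marginals, have expected squared distance at most $60\mathcal V$ under $\varphi$. Uniform marginals are preserved when we condition $\rho$ on an event determined by $u\oplus v$, or flip a fixed bit.

*Step 2: bounding $\mathcal E$ by the cost.* Let $H$ be the event that $|Y_t-\mathbb E_\rho Y_t|>q/4$ for some $t$. Hoeffding's inequality and a union bound give $\rho(H)\le\zeta$. Flipping a bit changes each $Y_t$ by at most $2$. Since $q\ge8$, for $x\notin H$ both $x$ and all $x^i$ lie in $G$.

By Step 1, (8) and (3), the points of $H$ contribute at most $120N\zeta\mathcal V\le\mathcal E/2$ to $\mathcal E$. For the other points, use Lemma 5(a), superadditivity and $\rho(x)\le3\rho(x^i)$:
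$$\frac{\mathcal E}{2}\le\eta\,\Big\|\sum_i\mathbb E_\rho\Big[\mathbf 1_{x\notin H}\,\frac{\kappa^{(i)}(x)+\kappa^{(i)}(x^i)}2\Big]\Big\|_\alpha\le2\eta\,\Big\|\mathbb E_\rho\Big[\mathbf 1_G\sum_i\kappa^{(i)}(x)\Big]\Big\|_\alpha\le4\eta\|\kappa\|_\alpha. \tag{10}$$
The last inequality follows from (5), because the source draws $x$ from $\rho(\cdot\mid G)$ with probability $1/2$.

*Step 3: comparison with uniform inputs.* The law $Q_\rho$ is a mixture of $Q_b$ and the transcript law under $\rho(\cdot\mid G^c)$. The latter has weight at most $\zeta$. Convexity, Step 1, (8) and (3) give
$$h^2(Q_b,Q_\rho)\le60\zeta\mathcal V\le\delta^2\mathcal E .$$
By (F1), (F3) and (8), $h^2(Q_\rho,Q_{\rm unif})\le C_1\delta^2\mathcal E$. With (10), we obtain
$$h^2(Q_b,Q_{\rm unif})\le8(1+\sqrt{C_1})^2\delta^2\eta\|\kappa\|_\alpha .$$
This holds for both values of $b$, so the triangle inequality finishes the proof. ∎

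**Completing the proof of Theorem 1:**

We may assume $\varepsilon\le1/2$. Since $\gamma<1$, Lemma 4 shows that $F_j$ is $32\gamma^j$-hard for $j=-2,-1,0$. Lemmas 6 and 7 extend this to every $j$ by induction.

Given a large $n$, let $j$ be the largest integer with $9\lambda^3(7776N)^j\le n$. Then $(7776N)^j=\Theta(n)$, with constants depending only on $\varepsilon$. Take $j$ independent copies of $F_j$ on the same parties, with fair values $a_0,\dots,a_{j-1}$. Put $a=\sum_t2^ta_t$.

For each $t$, build $2^t$ disjoint networks from Lemma 3, all reading copy $t$. From each, choose one output channel that holds $a_t$. Sort the chosen channels into new channels $y_1,\dots,y_{2^j-1}$. Exactly $y_1,\dots,y_a$ are then taken. The number $n'$ of channels used so far satisfies
$$n'\le2^j\cdot9\lambda^3(1944N)^j\le2^{-j}n .$$
At most $n'$ users have been used, since each takes a different channel.

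Extend the sequence $y_1,y_2,\dots$ by $n-n'$ new channels. Add $n-n'$ *tail users*, each with this sequence as her list. The $i$th tail user takes $y_{a+i}$. Then add users of lowest priority until there are $n$. Complete every list to a ranking by appending the missing channels in a fixed order. This changes none of the choices described above.

Define $U$ by (1). Assign the users with fixed lists to any parties, and number all users party by party in the speaking order. Each row depends on one party's bits, and the rows of the tail users are constant.

Consider any procedure with parameters $T$ and $B$. Fix its coins so that its success fraction does not decrease. It now yields a $T$-round protocol for the parties. In the broadcast case, each party posts its users' messages. In the streaming case, each party processes its rows and posts the memory. There are at most $2\cdot4^j$ parties, so in both cases $\kappa_r\le2\cdot4^jB$. Lemma 5(b), (3) and $B\le n^{3/2-\varepsilon}$ give
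$$\mathbb E_a\,h^2(Q^a,\bar Q)\le32(4\gamma)^j\,T^{1/\alpha}B=O\big(T^{1/\alpha}n^{-\varepsilon/2}\big).$$
For $T\le n^{\alpha\varepsilon/4}$, the mean total variation distance between $Q^a$ and $\bar Q$ is therefore $O(n^{-\varepsilon/8})$. So any function of the transcript equals $a$ with probability at most $2^{-j}+O(n^{-\varepsilon/8})$.

A tail user's answer is a function of the transcript, and a correct answer determines $a$. The other users form a fraction at most $2^{-j}$ of all users. The success fraction is thus at most
$$2\cdot2^{-j}+O(n^{-\varepsilon/8}).$$
Since $2^{-j}=O(n^{-1/\log_2(7776N)})$, the theorem holds for any positive
$$c<\min\{\alpha\varepsilon/4,\ \varepsilon/8,\ 1/\log_2(7776N)\}.\qquad∎$$
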